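# Instance-Wise Limits of Online Active Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Online active regression is linear regression in which the data points arrive in sequence and a label can be requested only when its point arrives. For the $\ell_p$ loss, the standard rule requests it with probability $\min\{\beta w,1\}$, where $w$ is the online Lewis weight of the point and $\beta\ge1/\epsilon$. We determine how much this rule can be improved on an individual stream.

For $p\in(1,2]$, every algorithm needs on every stream, up to a constant factor, as many labels as the rule would use with $\beta=1/\Gamma$. Here $\Gamma\asymp\log(1+\epsilon^{p/2}d^{1-p/2})$ for $p<2$ and $\Gamma\asymp\epsilon\log 2d$ for $p=2$. Explicit streams show that this $\Gamma$ is optimal for all $d$ and $\epsilon$. For least squares, online leverage score sampling is therefore $\Theta(\log d)$-competitive with the best algorithm for each stream. We also prove that, when $\epsilon\le1/\log d$, no algorithm whose queries ignore the labels has a better ratio.

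## 1 Introduction

Given $A\in\mathbb R^{n\times d}$ and $b\in\mathbb R^n$, $\ell_p$ regression asks for a minimizer of $\|Ax-b\|_p$. In *active regression* the entries of $b$, called labels, are hidden and must be queried individually. The aim is to find, from few queries, a vector $\hat x$ with
$$\|A\hat x-b\|_p^p\le(1+\epsilon)\min_x\|Ax-b\|_p^p.\tag{1}$$
When $A$ is available in advance, the worst-case query complexity is $\Theta(d/\epsilon)$ for $p=2$ [CP19], $\tilde\Theta(d/\epsilon)$ for $1<p<2$ [MMWY22], and $\tilde\Theta(d/\epsilon^2)$ for $p=1$ [CD21, PPP21].

In the *online setting* the rows of $A$ form a stream and the decision about each row is final. Cohen, Musco and Pachocki [CMP16] obtained spectral approximations in this setting from online leverage scores. Online Lewis weights extend their method to $p=1$ [BDM+20] and to all $p$ [WY23a].

Chen, Li and Sun [CLS22] studied the two restrictions together. Their algorithms are built on sampling row $t$ with probability $\min\{\beta w_t,1\}$, where $w_t$ is its online Lewis weight. The expected cost of this rule is
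$$m_\beta(A)=\sum_{t=1}^n\min\{\beta w_t,1\}.$$
They show that $\beta=\tilde O(1/\epsilon)$ suffices for $p\in(1,2]$, which gives $\tilde O(\epsilon^{-1}d\log(n\kappa))$ queries on streams of online condition number $\kappa$. Woodruff and Yasuda [WY23b] later treated $p>2$.

In this paper we ask whether a stream really needs $m_\beta(A)$ labels. The offline lower bounds above are proved on specially designed matrices, as are the lower bounds for online spectral approximation [CMP16, GK19]. They leave open whether another algorithm could be far cheaper on other streams. We compare $m_\beta(A)$ with $Q(A)$, the least cost on $A$ of any correct online algorithm, including algorithms designed with $A$ in mind. We know of no earlier bound relating these two quantities from below on arbitrary streams.

**Our Results.** We prove that $Q(A)=\Omega(m_{1/\Gamma}(A))$ for every stream $A$, where
$$\Gamma\asymp\begin{cases}\epsilon\log 2d,&p=2,\\ \log(1+\epsilon^{p/2}d^{1-p/2}),&1<p<2,\\ \log 2d,&p=1.\end{cases}\tag{2}$$
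For $p\in(1,2]$ we give matching examples for all $d$ and $\epsilon$. Consequently
$$\sup_A\frac{m_\beta(A)}{Q(A)}=\Theta(\beta\Gamma)\qquad\text{for all }\beta\ge1/\epsilon.$$
The quantity $\Gamma$ depends on neither $n$ nor $\kappa$.

The answers for $p=2$ and $p<2$ differ sharply. With $\beta=\Theta(1/\epsilon)$ and $p=2$, the largest possible saving is a factor $\Theta(\log d)$. For $p<2$ the largest saving is polynomial in $1/\epsilon$, and in high dimension it exceeds the whole factor $1/\epsilon$.

For $p=2$ and $\epsilon\le1/\log d$, we further show that the factor $\log d$ is unavoidable for every algorithm that chooses its queries without looking at the labels. For $p=1$ our bounds match when $d\ge\epsilon^{-3}$, and we leave a gap for smaller $d$.

## 2 Preliminaries

**Notation.** We fix $p\in[1,2]$ and $\epsilon\in(0,1]$. Constants, including those in asymptotic notation, depend only on $p$. The rows of $A$ are $a_1,\dots,a_n$. We write $A_T$ for the rows indexed by $T$, $A^{(t)}$ for the first $t$ rows, and $\circ$ for vertical concatenation. Put
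$$\alpha=1-\frac p2,\qquad \theta=\begin{cases}\epsilon^{p/2},&p>1,\\1,&p=1,\end{cases}\qquad \Gamma=\sum_{j=0}^{\lceil\log_2d\rceil}\min\{1,\theta2^{j\alpha}\}.$$
Summing the geometric part gives (2). Note that $\Gamma\ge\theta\ge\epsilon$.

**The model.** An online algorithm knows $d,p,\epsilon$, but not when the stream will end. Its time and memory are unrestricted. It is *valid* if, for every fixed $(A,b)$, its output satisfies (1) with probability at least $2/3$.

Its *cost* on $A$ is the supremum over $b$ of its expected number of queries. We let $Q(A)$ be the infimum of this cost over valid algorithms. The *competitive ratio* of an algorithm is $\sup_{A\ne0}\mathrm{cost}(A)/Q(A)$. An algorithm is *label-oblivious* if its queries do not depend on the labels it has seen.

**Lewis weights.** The Lewis weights of $A$ are the unique solution of
$$w_i(A)=\Big(a_i^\top\big(\textstyle\sum_jw_j(A)^{1-2/p}a_ja_j^\top\big)^\dagger a_i\Big)^{p/2},$$
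with zero rows omitted from the sum [Lew78, CP15]. As in [CLS22], the online Lewis weights are $w_t=w_t(A^{(t)})$.

We work with the underlying quadratic forms. For a positive definite form $L$ on a subspace $V\subseteq\mathbb R^d$, define
$$|a|_L=\max\{|a^\top x|:x\in V,\ L(x)\le1\},\qquad \mathcal T_I(L)(x)=\sum_{i\in I}|a_i|_L^{p-2}(a_i^\top x)^2,$$
omitting rows that vanish on $V$. The map $\mathcal T_I$ is monotone in the Loewner order, and $\mathcal T_I(\lambda L)=\lambda^\alpha\mathcal T_I(L)$.

If $A_I$ is injective on $V$, the existence of Lewis weights gives a *Lewis form* $L=\mathcal T_I(L)$, and the weights are $|a_i|_L^p$. Since $\sum_i|a_i|_L^p=\operatorname{tr}(L^{-1}\mathcal T_I(L))$, Hölder's inequality gives
$$\mathcal T_I(L)\preceq L\quad\Longrightarrow\quad\|A_Ix\|_p^p\le(\dim V)^\alpha\,\mathcal T_I(L)(x)^{p/2}\quad(x\in V).\tag{3}$$

The next two lemmas adapt the contraction argument of [CP15] and the variational argument of [Lew78]. They are proved in Appendix A.

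**Lemma 2.1 (Comparison).** *Let $G\succeq0$ and $L,L'\succ0$. If $L\preceq G+\mathcal T_I(L)$ and $L'\succeq G+\mathcal T_I(L')$, then $L\preceq L'$.*

**Lemma 2.2.** *For $G\succ0$, the equation $L=G+\mathcal T_I(L)$ has a unique solution. It minimizes*
$$\log\det(G^{-1}L)+\operatorname{tr}(L^{-1}G)-\dim V+\frac2p\sum_{i\in I}|a_i|_L^p.$$
*The minimum equals $\sum_jf(\nu_j)$, where the $e^{\nu_j}\ge1$ are the eigenvalues of $G^{-1}L$ and $f(\nu)=\nu+(2/p-1)(1-e^{-\nu})$.*

Note that $f(0)=0$ and $0<f'\le2$ on $[0,\infty)$.

**Convexity and smoothness.** The inequality of Ball, Carlen and Lieb [BCL94] states that, for vectors $y,v$ and $p\in[1,2]$,
$$\Big(\tfrac12\|y+v\|_p^p+\tfrac12\|y-v\|_p^p\Big)^{2/p}\ge\|y\|_p^2+(p-1)\|v\|_p^2.\tag{4}$$
For scalars, concavity of $u\mapsto u^{p/2}$ gives
$$\tfrac12|a+b|^p+\tfrac12|a-b|^p\le(a^2+b^2)^{p/2}\le|a|^p+\min\{|b|^p,|a|^{p-2}b^2\}.\tag{5}$$

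## 3 Lower Bounds and Main Results

Our main theorem allows the queries to depend on previously seen labels.

**Theorem 3.1.** *For every $p\in[1,2]$ and every $A\in\mathbb R^{n\times d}$,*
$$Q(A)=\Omega\Big(\sum_{t=1}^n\min\{w_t/\Gamma,1\}\Big).$$

The proof uses validity only on streams of at most $3n$ rows. By padding with zero rows, it also applies to algorithms that are told a stream length of at least $3n$.

### 3.1 The case $p\in(1,2]$

The value of $\Gamma$ cannot be improved.

**Theorem 3.2.** *Let $p\in(1,2]$. For all $d$, $\epsilon$ and $\beta>0$ there is a stream $A$ with $d$ columns such that $Q(A)\le2d$ and $m_\beta(A)=\Omega(\beta\Gamma d)$.*

If $\beta\ge1/\epsilon$, then $\beta\Gamma\ge1$ and so $m_\beta\le\beta\Gamma\, m_{1/\Gamma}$. The two theorems therefore give the following.

**Corollary 3.3.** *For $p\in(1,2]$ and $\beta\ge1/\epsilon$, $\ \sup_{A\neq0}m_\beta(A)/Q(A)=\Theta(\beta\Gamma)$.*

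### 3.2 The case $p=2$

An algorithm that is cheap on one stream may be expensive on another. For least squares and small $\epsilon$, no label-oblivious algorithm improves on leverage scores in the competitive sense.

**Theorem 3.4.** *Let $p=2$.*

1. *Online leverage score sampling with $\beta=7/\epsilon$ yields a valid label-oblivious algorithm with competitive ratio $\Theta(\log2d)$.*
2. *Every valid label-oblivious algorithm has competitive ratio $\Omega(\min\{\log2d,1/\epsilon\})$.*

Part 1 follows from Corollary 3.3 and the estimator in Appendix B. Part 2 is proved in Section 5.3.

### 3.3 The case $p=1$

**Theorem 3.5.** *Let $p=1$. For all $d$, $\epsilon$ and $\beta>0$ there is a stream $A$ with $d$ columns such that $Q(A)\le2d$ and $m_\beta(A)=\Omega(\beta d\log(1+\epsilon\sqrt d))$. Hence Corollary 3.3 also holds for $p=1$ when $d\ge\epsilon^{-3}$.*

## 4 Proof of the Main Lower Bound

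The proof has two steps. First, a set of rows that carries enough mass on a $k$-dimensional subspace forces $\Omega(k)$ queries. Second, every stream contains disjoint intervals of this kind whose dimensions add up to $\Omega(m_{1/\Gamma}(A))$.

Let $K\ge1$ be a constant, to be fixed in Lemma 4.2.

**Definition 4.1.** Let $T\subseteq[t]$ and $A_0=A_{[t]\setminus T}$. The set $T$ is *$k$-hard at time $t$* if there is $X\in\mathbb R^{d\times k}$ such that the nonzero rows $v_i$ of $B=A_TX$ satisfy
$$\sum_i\|v_i\|_2^{p-2}v_iv_i^\top=I_k,\qquad\text{and}\qquad\|A_0Xz\|_p^p\le\frac{k^\alpha}{K\theta}\|z\|_2^p\quad\text{for all }z.$$

By (3), such a $B$ satisfies $\|Bz\|_p^p\le k^\alpha\|z\|_2^p$.

### 4.1 Queries in a Hard Set

Gaussian priors are a standard tool in lower bounds for active regression; see [CP19]. The added difficulty for $p<2$ is that old rows with zero residual hold the optimum nearly fixed. We overcome it by appending rows that move the optimum to a point where the loss of the old rows is smooth.

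**Lemma 4.2 (Main lemma).** *There are constants $K\ge1$ and $\delta>0$ with the following property. Let $T$ be $k$-hard at time $t$, and let $\sigma>0$. Fix labels $b_0$ on $[t]\setminus T$ with $\|b_0\|_p^p\le\sigma^p/K$, and let $b_T=\sigma Bz$ with $z\sim N(0,I_k)$. Then every valid algorithm queries at least $\delta^2k$ labels in $T$ in expectation.*

*Proof.* We take $\delta$ sufficiently small and $K=\delta^{-5}$. The constants $c,c_1,c_2,C$ below do not depend on $\delta$. By scaling, assume $\sigma=1$. Suppose that the expected number of queries in $T$ is less than $\delta^2k$.

**The continuation.** If $p=1$ or $\epsilon>\delta^4$ (Case I), the stream ends at time $t$.

Otherwise (Case II), put $\Lambda=\delta/\sqrt\epsilon\ge1/\delta$, draw an independent $z'\sim N(0,I_k)$, and set
$$x_0=Xz'/\Lambda,\qquad\bar A=A_0\circ\Lambda A_T,\qquad r=\bar Ax_0-(b_0\circ0).$$
Append the rows $\Lambda A_T$ with labels $0$, and then the rows $\bar A$ with labels $\bar Ax_0+r$. The total loss at $x_0+\zeta$ is
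$$\Phi(\zeta)+\|A_T(x_0+\zeta)-Bz\|_p^p,\qquad\text{where }\ \Phi(\zeta)=\|r+\bar A\zeta\|_p^p+\|r-\bar A\zeta\|_p^p.$$

Since $1/(K\theta)\le\Lambda^p$, we have $\|\bar AXy\|_p^p\le2\Lambda^pk^\alpha\|y\|_2^p$ for all $y$. Averaging over Gaussian $y$ shows that the nonzero rows $\bar v_i$ of $\bar AX$ satisfy $\sum_i\|\bar v_i\|_2^p\le C\Lambda^pk$.

**Reflection.** Let $Z$ be the span of the $v_i$ queried in $T$. Write $z=z_0+z_1$ with $z_0\in Z$ and $z_1\perp Z$. Each query in $T$ reveals a linear functional of $z$. By induction over the queries, $z_1$ is therefore a standard Gaussian on $Z^\perp$, conditional on the algorithm's coins, on $z'$ and on all answers.

Replacing $z$ by $z_0-z_1$ thus preserves the joint distribution. It changes no answer, so it does not change the output $\hat x$. Let $F_\pm$ be the final loss for the hidden vector $z_0\pm z_1$, and put
$$\bar F=\tfrac12(F_++F_-),\qquad\mathrm{opt}=\tfrac12(\min F_++\min F_-).$$
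With probability at least $1/3$ the output is correct for both signs, and then
$$\bar F(\hat x)\le(1+\epsilon)\,\mathrm{opt}.\tag{6}$$

**Typical outcomes.** Put $v=Bz_1$. By Markov's inequality, each of the events
$$\|z\|_2^2\le20k,\qquad\|z'\|_2^2\le20k,\qquad\|z_0\|_2^2\le20\delta^2k,\qquad\dim Z\le k/2$$
fails with probability at most $1/20$. Here we used $\mathbb E\|z_0\|_2^2=\mathbb E\dim Z<\delta^2k$.

Suppose that $\dim Z\le k/2$, and let $\tau_i$ be the length of the projection of $v_i$ onto $Z^\perp$. Then
$$\sum_i\tau_i^p\ge\sum_i\|v_i\|_2^{p-2}\tau_i^2=\dim Z^\perp\ge k/2.$$
Each event $|v_i^\top z_1|<\tau_i/40$ has conditional probability at most $1/40$. By Markov's inequality, the indices for which it occurs carry at most half of $\sum_i\tau_i^p$, except with probability $1/20$. Outside this exception, $\|v\|_p^p\ge c_1k$ with $c_1=1/6400$.

In Case II, $z'$ is independent of $z_1$, because the queries in $T$ precede the continuation. As $p-2>-1$, we have $\mathbb E|r_i|^{p-2}\le C(\|\bar v_i\|_2/\Lambda)^{p-2}$. Also $\mathbb E(\bar v_i^\top z_1)^2\le\|\bar v_i\|_2^2$. Hence, except with probability $1/20$,
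$$\sum_{i:\,\bar v_i\ne0}|r_i|^{p-2}(\bar v_i^\top z_1)^2\le C\Lambda^2k.\tag{7}$$

The six failure probabilities add up to less than $1/3$. Fix an outcome for which (6) and all these events hold.

**Case I.** By convexity, $\bar F(\hat x)\ge\|v\|_p^p\ge c_1k$. Evaluating $F_\pm$ at $X(z_0\pm z_1)$ gives $\mathrm{opt}\le42k/(K\theta)\le42\delta k$, since $\theta\ge\delta^4$. This contradicts (6).

**Case II.** Define
$$y_0=B(z'/\Lambda-z_0),\qquad\psi(y)=\tfrac12\|y+v\|_p^p+\tfrac12\|y-v\|_p^p.$$
Then $\bar F(x_0+\zeta)=\Phi(\zeta)+\psi(y_0+A_T\zeta)$. We have $\|y_0\|_p\le9\delta k^{1/p}$, $\|r\|_p^p\le Ck$ and $\mathrm{opt}\le\bar F(x_0)\le Ck$. By convexity and (5),
$$\|v\|_p^p\le\psi(y)\le\|v\|_p^p+\|y\|_p^p.\tag{8}$$

We first bound $\mathrm{opt}$ by evaluating $F_\pm$ at $x_0\pm\eta Xz_1$, where $\eta\in[0,1]$. By (5) and (7), the value of $\Phi$ increases by at most $C\eta^2\Lambda^2k$. By convexity, the average loss on $T$ is at most
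$$(1-\eta)\psi(y_0)+\eta\|y_0\|_p^p\le\psi(y_0)-\eta c_1k/2.$$
Taking $\eta=c/\Lambda^2$ gives
$$\mathrm{opt}\le\bar F(x_0)-c_2k/\Lambda^2.\tag{9}$$

We next show that no single vector gains this much for both signs. Given $\zeta$, put $s=\|\bar A\zeta\|_p/k^{1/p}$, so that $\|A_T\zeta\|_p\le sk^{1/p}/\Lambda$. By (4) and $\|r\|_p^p\le Ck$,
$$\Phi(\zeta)-\Phi(0)\ge ck\min\{s^2,s\}.$$
By (8), $\psi(y_0+e)-\psi(y_0)\le4\|y_0\|_p^p$ whenever $\|e\|_p=\|y_0\|_p$. So the gradient of the convex function $\psi$ at $y_0$ has dual norm at most $4\|y_0\|_p^{p-1}$. (If $y_0=0$, the gradient vanishes.) For small $\delta$ it follows that
$$\bar F(x_0+\zeta)-\bar F(x_0)\ge k\big(c\min\{s^2,s\}-C\delta^{p-1}s/\Lambda\big)\ge-C\delta^{2p-2}k/\Lambda^2.$$
Together with (9), this gives
$$\bar F(\hat x)-\mathrm{opt}\ge\frac{c_2k}{2\Lambda^2}=\frac{c_2\epsilon k}{2\delta^2}>\epsilon\cdot\mathrm{opt}$$
for small $\delta$. This again contradicts (6). ∎

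### 4.2 Sum of Online Lewis Weights

We track the weights through a log-determinant potential. Such potentials are used in [CMP16, WY23a] to bound the total weight from above. Here we need one that can also be followed into subspaces.

A *frame* is a triple $(I,V,G)$, where $I=(s,t]$ is an interval of indices, $V$ is a subspace, and $G\succ0$ is a form on $V$. We use the following terms.

- The *final form* $L$ is the solution of $L=G+\mathcal T_I(L)$.
- The *exponents* $\nu_j$ are the logarithms of the eigenvalues of $G^{-1}L$. The eigenvectors with exponent greater than $\nu$ span $V_{>\nu}$.
- The frame has *width* $D$ if $\|A^{(s)}x\|_p^p\le D^\alpha G(x)^{p/2}$ for all $x\in V$.
- For $i\in I$ and $u\in[0,1]$, let $L_{i,u}$ solve the same equation for the rows $a_{s+1},\dots,a_{i-1},u^{1/p}a_i$. The *gain* of row $i$ is $g_i=\frac2p\int_0^1|a_i|_{L_{i,u}}^p\,du$.

**Lemma 4.3.** *Let $(I,V,G)$ be a frame of width $D$, and let $\nu>0$.*

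1. *The total gain is $\sum_{i\in I}g_i=\sum_jf(\nu_j)$.*
2. *(Cutting.) Let $I'=(s',t']\subseteq I$, and let $L'$ be the final form of $((s,s'],V,G)$. The frame $(I',V,L')$ has width $D+\dim V$, and no gain in $I'$ decreases.*
3. *(Restricting.) Replacing $V$ by $V_{>\nu}$ keeps width $D$. No gain increases, and the total gain drops by at most $2\nu\dim V$.*
4. *(Inflating.) Replacing $G$ by $4G$ gives width $D/4$. No gain increases, and the total gain drops by at most $3\dim V$.*
5. *If $k=\dim V_{>\nu}\ge1$ and $D^\alpha/\nu\le k^\alpha/(K\theta)$, then $I$ is $k$-hard at time $t$.*

*Proof.* (1) Let $\Psi_i(u)$ be the minimum in Lemma 2.2 for the rows defining $L_{i,u}$. It is a minimum of nondecreasing affine functions of $u$, so it is concave and continuous. It has supergradient $\frac2p|a_i|_{L_{i,u}}^p$ at $u$. Hence $g_i=\Psi_i(1)-\Psi_i(0)$, and the sum telescopes.

(2) For $i\in I'$, Lemma 2.1 gives $L_{i,u}\succeq L'$, and therefore $G+\mathcal T_{(s,s']}(L_{i,u})\succeq L'$. So $L_{i,u}$ is a supersolution of the corresponding equation in the new frame. By Lemma 2.1 the new solution is at most $L_{i,u}$, and the gain does not decrease. For the width, (3) and Hölder's inequality give
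$$\|A^{(s')}x\|_p^p\le D^\alpha G(x)^{p/2}+(\dim V)^\alpha\big(L'(x)-G(x)\big)^{p/2}\le(D+\dim V)^\alpha L'(x)^{p/2}.$$

(3) Put $W=V_{>\nu}$. For any form $M\succ0$ we have $|a|_{M|_W}\le|a|_M$, so $\mathcal T(M|_W)\succeq\mathcal T(M)|_W$. Thus $L_{i,u}|_W$ is a subsolution in the new frame, and no gain increases. The new final form dominates $L|_W$, so the new exponents dominate those $\nu_j$ that exceed $\nu$. By (1), the total drop is at most $\sum_{\nu_j\le\nu}f(\nu_j)\le2\nu\dim V$.

(4) The width follows from $4^\alpha\le2^p$. Each old form $L_{i,u}$ is a subsolution in the new frame, so no gain increases. Each exponent drops by at most $\log4$. Now use (1) and $2\log4<3$.

(5) Put $W=V_{>\nu}$ and $\lambda=1-e^{-\nu}$. On $W$ we have $G\preceq e^{-\nu}L$ and
$$\mathcal T_I(L|_W)\succeq(L-G)|_W\succeq\lambda L|_W.$$
Hence $A_I$ is injective on $W$ and has a Lewis form $L_0$ there. Moreover $\mathcal T_I(\lambda^{2/p}L|_W)\succeq\lambda^{2/p}L|_W$, so $L_0\succeq\lambda^{2/p}L|_W$ by Lemma 2.1. For $x\in W$,
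$$\|A^{(s)}x\|_p^p\le D^\alpha\frac{e^{-\nu p/2}}{1-e^{-\nu}}L_0(x)^{p/2}\le\frac{D^\alpha}{\nu}L_0(x)^{p/2},$$
where we used $e^{\nu/2}-e^{-\nu/2}\ge\nu$. Take the columns of $X$ to be an $L_0$-orthonormal basis of $W$. ∎

**Lemma 4.4.** *Every stream contains disjoint intervals $I_1,\dots,I_r$ such that $I_j$ is $k_j$-hard at its last index and $\sum_jk_j=\Omega(m_{1/\Gamma}(A))$.*

*Proof.* Delete zero rows and restrict to the row space, which can only decrease $\Gamma$. We may thus assume that $A$ has rank $d$. Put
$$J=\lceil\log_2d\rceil,\qquad\omega_i=\min\{w_i/\Gamma,1\},\qquad m=\sum_i\omega_i,\qquad C_0=72K.$$
The whole stream is $d$-hard, since no rows lie outside it. This settles the case $m<C_02^J$, so assume $m\ge C_02^J$.

For $0\le j\le J$, partition $[n]$ into *level-$j$ intervals* according to the value of $\lceil(\omega_1+\dots+\omega_i)/(C_02^j)\rceil$. These partitions are nested. There are at most $2m/(C_02^j)$ level-$j$ intervals, and each has $\omega$-mass at most $C_02^j+1$. Put $\gamma_j=\min\{1,\theta2^{(J-j)\alpha}\}$, so that $\sum_j\gamma_j=\Gamma$.

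**The initial frame.** We start from $([n],\mathbb R^d,\lambda I_d)$, which has width $1$. We claim that $g_i\ge w_i/2$ for all $i$ when $\lambda>0$ is small enough.

Let $L_0=\sum_{j\le i}w_j(A^{(i)})^{1-2/p}a_ja_j^\top$, let $P$ project onto its kernel, and put $M=2L_0+P$. Then $\mathcal T_{[i]}(M)=2^\alpha L_0$, so $M\succeq\lambda I_d+\mathcal T_{[i]}(M)$ for small $\lambda$. Lemma 2.1 gives $L_{i,u}\preceq M$ for all $u$. Hence $g_i\ge|a_i|_M^p\ge w_i/2$.

**The recursion.** Cut the initial frame into the level-$J$ intervals. A frame at level $j$ will have dimension at most $2^j$. We process it using the threshold $\nu=3K\gamma_j$.

- If $\dim V_{>\nu}\ge2^{j-1}$, *select* its interval and stop.
- Otherwise restrict to $V_{>\nu}$, and inflate if $\gamma_j=1$. If $j\ge1$, cut into the level-$(j-1)$ intervals and continue with each of them.

The selected intervals are disjoint.

**Selected intervals are hard.** Let $j_0$ be the largest $j$ with $\gamma_j=1$, or $0$ if there is none. Put $R_j=2^{J+1-\max\{j,j_0\}}\ge2$. We claim that level-$j$ frames have width $2^jR_j$.

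For $j\ge j_0$, the width is at most $1+2^J+\dots+2^j\le2^{J+1}$. For $j<j_0$ the parent was inflated, so by induction the width is at most $2^{j+1}R_j/4+2^j\le2^jR_j$.

We also have $\theta R_j^\alpha\le2\gamma_j$. This is immediate when $\gamma_j<1$. When $\gamma_j=1$, it follows from $\theta2^{(J-j_0-1)\alpha}\le1$ and $4^\alpha\le2$.

A selected frame with $k=\dim V_{>\nu}\ge2^{j-1}$ therefore has $D^\alpha\le(2kR_j)^\alpha\le3k^\alpha\gamma_j/\theta$. It is $k$-hard by Lemma 4.3(5).

**Most of the mass is selected.** Gains decrease only when we restrict or inflate. A level-$j$ frame loses at most $9K\gamma_j2^j$ in these steps. The total loss is therefore at most
$$\sum_j\frac{2m}{C_02^j}\cdot9K\gamma_j2^j=\frac{m\Gamma}4.$$
A row outside the selected intervals ends in a frame of dimension $0$, so it has lost at least $w_i/2$. Hence these rows have total $\omega$-mass at most $m/2$.

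A selected interval of dimension $k$ has $\omega$-mass at most $2(C_0+1)k$. The dimensions thus add up to at least $m/(4C_0+4)$. ∎

### 4.3 Proof of Theorem 3.1

List the intervals of Lemma 4.4 in stream order, and let $B_j$ be the matrix of Definition 4.1 for $I_j$. We use epochs of growing scale, as in the lower bound of [CMP16], but we scale only the labels.

Give $I_j$ the labels $\sigma_jB_jz^{(j)}$, where the $z^{(j)}$ are independent standard Gaussians. Give all other rows the label $0$. Choose the $\sigma_j$ successively, so large that with probability at least $1/2$ the labels $b_0$ preceding $I_j$ satisfy $\|b_0\|_p^p\le\sigma_j^p/K$.

Condition on these preceding labels and apply Lemma 4.2. Every valid algorithm then makes at least $\delta^2k_j/2$ expected queries in $I_j$. So some fixed $b$ costs at least $\frac{\delta^2}2\sum_jk_j=\Omega(m_{1/\Gamma}(A))$ queries. ∎

## 5 Optimal Dependence on $d$ and $\epsilon$

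Throughout this section, streams in fewer than $d$ dimensions are padded with zero columns.

### 5.1 The case $p<2$

Let $\rho\le1$ be a sufficiently small constant multiple of $\epsilon^{p/2}$ if $p>1$, and of $\epsilon$ if $p=1$.

**Lemma 5.1.** *Partition the rows into sets $S$ and $U$, and suppose that $\|A_Ux\|_p^p\le\rho\|A_Sx\|_p^p$ for all $x$. Then every minimizer $\hat x$ of the loss on $S$ satisfies (1).*

*Proof.* Write the loss as $F=F_S+F_U$, and let $x^*$ minimize $F$. If $F(x^*)=0$, then $A_S(\hat x-x^*)=0$ and hence $F(\hat x)=0$. Otherwise scale so that $F(x^*)=1$, and put $\Delta=\|A_S(\hat x-x^*)\|_p\le2$.

The triangle inequality gives $F_U(\hat x)\le F_U(x^*)+6\rho^{1/p}\Delta$. Applying (4) at the midpoint of $\hat x$ and $x^*$, and using the optimality of $\hat x$, gives
$$F_S(x^*)^{2/p}\ge F_S(\hat x)^{2/p}+(p-1)\Delta^2/4.$$
Since $u\mapsto u^{2/p}$ is $2$-Lipschitz on $[0,1]$, we obtain
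$$F(\hat x)-1\le6\rho^{1/p}\Delta-(p-1)\Delta^2/8.$$
This is $O(\rho^{2/p})$ for $p>1$ and $O(\rho)$ for $p=1$. ∎

*Proof of Theorem 3.2 for $p<2$, and of Theorem 3.5.* Losing a constant factor, assume that $d$ is a power of two. Let $h_1,\dots,h_d$ be an orthonormal basis with entries $\pm d^{-1/2}$. Put $M=\rho d^\alpha$, and let $N$ be large.

The stream starts with $e_1,\dots,e_d$. In round $u=1,\dots,\lceil d/2\rceil$ it presents $N$ *light* rows $(M/N)^{1/p}h_u$, followed by one *heavy* row $d^{\alpha/p}h_u$.

Consider the algorithm that skips the light rows as long as the input agrees with this stream, and queries every other row. It outputs a minimizer of the loss on the queried rows. In $\|Ax\|_p^p$, the light rows of a finished round contribute $\rho$ times as much as its heavy row. Those of the current round contribute at most
$$M|h_u^\top x|^p\le Md^{-\alpha}\|x\|_p^p=\rho\|x\|_p^p.$$
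By Lemma 5.1 the algorithm is valid on all inputs. Hence $Q(A)\le2d$.

To bound the weights, consider a prefix in which the rows presented in round $v$ contribute $\mu_v|h_v^\top x|^p$. Put $\ell_v=(2+\mu_v)^{2/p}$ and $L'=\sum_v\ell_vh_vh_v^\top$. At least half of the $\ell_v$ equal their minimum, so
$$\mathcal T(L')=\Big(\frac1d\sum_v\ell_v^{-1}\Big)^{-\alpha}I_d+\sum_v\mu_v\ell_v^\alpha h_vh_v^\top\preceq\sum_v(2+\mu_v)\ell_v^\alpha h_vh_v^\top=L'.$$
Also $\mathcal T(I_d)\succeq I_d$. By Lemma 2.1, the Lewis form of the prefix lies between $I_d$ and $L'$.

The $i$-th light row of a round therefore has online weight between $\frac{M/N}{2+iM/N}$ and $M/N$. For large $N$ these weights are at most $1/\beta$, and in each round they sum to at least $\frac12\log(1+M/2)$. Thus $m_\beta(A)=\Omega(\beta d\log(1+\rho d^\alpha))$, as required. ∎

The same construction proves Theorem 3.2 for $p=2$ and $d=1$.

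### 5.2 The case $p=2$

Here the saving comes from reuse. A single label will serve $\log d$ different coordinates, each at a different time.

Put $\rho=\epsilon/60$. Let $H\in\{\pm1\}^{N\times\ell}$ consist of $\ell$ columns of a Hadamard matrix of order $N\ge\ell$. The coordinates form an ordered set. A *diagonal stream* starts with the identity rows and continues with operations of the following two kinds. Between operations its Gram matrix is diagonal, with entries $G_c$.

- A *refresh* of coordinate $c$ is the single row $\sqrt{G_c/\rho}\,e_c$.
- A *batch* on a set $S$ of $\ell$ coordinates consists of the rows $N^{-1/2}\sum_{c\in S}H_{hc}s_ce_c$ for $h\in[N]$. Here $s_c=\sqrt{\rho G_c}$ and the columns of $H$ are indexed by $S$. The batch multiplies $G_c$ by $1+\rho$ for each $c\in S$.

A member of a batch is *live* if it has not been refreshed since that batch. The smallest live member is the *leader*, and the other live members are *waiting*.

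**Lemma 5.2.** *Call some batches of a diagonal stream $A$ paid. Suppose that after every operation, each coordinate is waiting in at most one unpaid batch. Then there is a valid algorithm that on $A$ queries only the identity rows, the refreshes, the paid batches, and one row of each unpaid batch.*

*Proof.* Query a uniformly random row of each unpaid batch, independently. Fix a prefix of $A$ with loss $F$. Let $P$ be its unfinished batch, if any, and let $G$ be the Gram matrix of the rows before $P$.

An identity row or a refresh contributes a term $(sx_c-y)^2$ to $F$. A finished batch contributes
$$\sum_{c\in S}(s_cx_c-y_c)^2+\|b^\perp\|_2^2,\qquad y_c=N^{-1/2}\sum_hH_{hc}b_h,$$
where $b^\perp$ is the component of its label vector orthogonal to the columns of $H$.

Call each term $(sx_c-y)^2$ an *observation* of $c$ with weight $s^2$. In an unpaid batch, the leader's observation is *estimated* and the others are *dropped*. All remaining observations are known exactly.

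The observations preceding the last refresh of $c$ have total weight $\rho$ times the weight of that refresh. Together with the hypothesis, this shows that the dropped observations of $c$ have total weight at most $2\rho G_c$.

**The estimator.** We compute $\hat x_c$ in decreasing order of $c$. For each unpaid batch led by $c$, with sampled row $h$, put
$$\hat y=H_{hc}\Big(\sqrt N\,b_h-\sum_{c'\in S\setminus\{c\}}H_{hc'}s_{c'}\tilde x_{c'}\Big).$$
If $c'$ is live, then $c'>c$ and we take $\tilde x_{c'}=\hat x_{c'}$. Otherwise $\tilde x_{c'}$ is the value that fits the last refresh of $c'$ exactly. Let $\hat x_c$ be the least-squares fit to the known and estimated observations of $c$, with $\hat y$ in place of $y$ in the estimated ones.

Condition on the samples of the batches led by larger coordinates. The errors $\xi=\hat y-y_c$ of the batches led by $c$ are then independent. By the orthogonality of the columns of $H$, each has mean zero and variance
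$$\sum_{c'\in S\setminus\{c\}}(s_{c'}\tilde x_{c'}-y_{c'})^2+\|b^\perp\|_2^2.$$
For members that are not live, use $(s\tilde x-y)^2\le2(s\hat x-y)^2+2s^2(\hat x-\tilde x)^2$. For each coordinate, the last terms add up to at most $2\rho$ times the loss of $\hat x$ on its last refresh. Hence $\sum\mathbb E\xi^2\le2\,\mathbb EF(\hat x)$.

**The error.** Half the gradient of $F$ at $\hat x$ equals $g_1+g_2+g_3$, where
$$(g_1)_c=\sum_{\text{estimated}}s\xi,\qquad(g_2)_c=\sum_{\text{dropped}}s(s\hat x_c-y),\qquad g_3=A_P^\top(A_P\hat x-b_P).$$
Write $\|g\|^2=g^\top G^{-1}g$. Each estimated observation has weight at most $\rho G_c$, so $\mathbb E\|g_1\|^2\le2\rho\,\mathbb EF(\hat x)$. By Cauchy–Schwarz, $\|g_2\|^2\le2\rho F(\hat x)$. Since $A_P^\top A_P\preceq\rho G$, we have $\|g_3\|^2\le\rho F(\hat x)$. Therefore
$$\mathbb E[F(\hat x)-\min F]\le\mathbb E\|g_1+g_2+g_3\|^2\le15\rho\,\mathbb EF(\hat x)=\frac\epsilon4\,\mathbb EF(\hat x).$$
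So the expected excess is at most $\frac\epsilon3\min F$. Markov's inequality gives (1) with probability at least $2/3$.

**Other inputs.** Suppose that the input departs from $A$ after time $t$. Query all later rows, replace the first $t$ labels by $A^{(t)}\hat x$, and solve the resulting least-squares problem.

Let $x_t^*$ be optimal at time $t$. Replacing the first $t$ labels by $A^{(t)}x_t^*$ would leave the final optimum unchanged. Orthogonal projections are contractions, so the final excess is at most $\|A^{(t)}(\hat x-x_t^*)\|_2^2$, which is the excess at time $t$. The optimal loss never decreases, so the algorithm is valid. ∎

*Proof of Theorem 3.2 for $p=2$ and $d\ge2$.* Let $\ell=\lfloor\log_2d\rfloor$, let $D=2^\ell$, and put
$$S_u=\{u+2^j:0\le j<\ell\}\subseteq[D].$$
In round $u=1,\dots,D/2$, refresh coordinate $u$ and then present a batch on $S_u$. No batch is paid.

Suppose that, after the refresh of round $u$, the coordinate $c=v+2^j$ is waiting in the batch of round $v\le u$. Then a smaller member of that batch is live, so $j\ge1$ and $v+2^{j-1}>u$. Consequently
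$$2^{j-1}<c-u\le2^j.\tag{10}$$
This determines $j$, and hence $v$. Lemma 5.2 gives $Q(A)\le2D$.

Every batch row has online leverage score between $\frac{\rho\ell}{(1+\rho)N}$ and $\frac{\rho\ell}N$. For large $N$ we get $m_\beta(A)\ge\beta D\rho\ell/4=\Omega(\beta\Gamma d)$. ∎

We record two further consequences of (10). If $c\in S_u$, then (10) forces $v=u$. Also, inserting extra refreshes cannot create waiting members, so (10) remains true after such insertions.

### 5.3 Label-Oblivious Algorithms

We nest the preceding construction so that a random $1/\ell$ fraction of the batches turns out to be essential. An algorithm designed for the stream can pay for exactly these batches. A fixed algorithm learns which they are only after they have passed.

*Proof of Theorem 3.4(2).* Put $q=\lceil60eK\rceil$. Let $\ell$ be the largest integer with $2^{q\ell}\le d$ and $q\ell\rho\le1$. We may assume $\ell\ge2$, since otherwise the claimed ratio is a constant. Then $\ell=\Theta(\min\{\log d,1/\epsilon\})$.

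Put $D=2^\ell$, and take $N$ to be the power of two in $[\ell,2\ell)$. The coordinates are the points of $[D]^q$, ordered lexicographically.

After the identity rows, the stream is generated by $\mathrm{Run}(1,[D]^q)$. The procedure $\mathrm{Run}(i,\mathcal B)$ performs the following steps for $u=1,\dots,D/2$, where $\mathcal B_u=\{c\in\mathcal B:c_i\in S_u\}$.

1. Refresh every $c\in\mathcal B$ with $c_i=u$.
2. Present a batch on each line of $\mathcal B_u$ in direction $i$.
3. Independently with probability $1/\ell$, *mark* the round. If it is marked, call $\mathrm{Run}(i+1,\mathcal B_u)$ when $i<q$, and then refresh all of $\mathcal B_u$.

**Upper bound on $Q(A)$.** Let the paid batches be those of marked rounds. Regard a call as open until its parent has refreshed its whole box; the top call stays open. Batches of closed calls have no live members.

On each line in direction $i$, a call of depth $i$ runs the stream of Section 5.2 with extra refreshes. So a coordinate $c$ waits in at most one batch of each open call. Consider the open calls whose boxes contain $c$. All but the deepest are in a marked round $u$ with $c\in\mathcal B_u$. In such a call $c$ can wait only in the batch of round $u$, which is paid. Hence Lemma 5.2 applies.

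A call on $\mathcal B$ costs $O(|\mathcal B|)$ expected queries, excluding its subcalls. The expected number of calls of depth $i$ is $(D/2\ell)^{i-1}$, and each has $|\mathcal B|=\ell^{i-1}D^{q-i+1}$. Therefore $\mathbb E\,Q(A)=O(D^q)$.

**Hard sets.** Consider a marked round of depth $q$, just after step 2. Let $u_1,\dots,u_q$ be the current rounds of the open calls. Let $T$ consist of the rows of those batches in these $q$ rounds that lie inside the grid $S_{u_1}\times\dots\times S_{u_q}$. Each grid point belongs to $q$ of these batches.

Call a grid point $c$ *intact* if, for every $i$, no earlier marked round $u$ of the open call of depth $i$ has $c_i\in S_u$. Starting from its first batch in $T$, an intact point has not been refreshed and has been in at most $q\ell$ batches. So $G_c$ has grown by a factor of at most $(1+\rho)^{q\ell}\le e$, and
$$(A_T^\top A_T)_{cc}\ge q\rho G_c/e\ge K\epsilon G_c.$$
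Both Gram matrices are diagonal. Thus $T$ is $k_T$-hard, where $k_T$ is the number of intact points.

Fix a tuple $(u_1,\dots,u_q)$ and a point $c$ of its grid. Each $c_i$ lies in at most $\ell$ of the sets $S_u$. The probability that all $q$ rounds are marked and $c$ is intact is therefore at least $\ell^{-q}(1-1/\ell)^{(\ell-1)q}\ge(e\ell)^{-q}$. Summing over tuples and points gives
$$\mathbb E\sum_Tk_T\ge(D/2e)^q.$$

**Counting queries.** Let $\mathcal Q$ be the query set of a valid label-oblivious algorithm. Its distribution does not depend on the labels. So Lemma 4.2, with $b_0=0$, gives $\mathbb E[\,|\mathcal Q\cap T|\mid A]\ge\delta^2k_T$ for every $T$.

A batch row of depth $i$ can belong to the sets $T$ of at most $\ell^{q-i}$ tuples. Each of these tuples requires $q-i+1$ marks that are drawn after the decision on that row. Conditional on the past and on that decision, the row thus lies in at most $1/\ell$ sets $T$ in expectation. Therefore
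$$\frac1\ell\,\mathbb E|\mathcal Q|\ge\mathbb E\sum_T|\mathcal Q\cap T|\ge\delta^2(D/2e)^q.$$
As $q$ is a constant, $\mathbb E|\mathcal Q|=\Omega(\ell)\cdot\mathbb E\,Q(A)$. Some outcome $A$ then has $\mathrm{cost}(A)=\Omega(\ell)\,Q(A)$. ∎

## 6 Conclusion

For $p\in(1,2]$ and $\beta\ge1/\epsilon$, the largest factor by which online Lewis weight sampling can be beaten on a stream is $\Theta(\beta\Gamma)$. For least squares with $\epsilon\le1/\log d$, its competitive ratio $\Theta(\log d)$ is optimal among label-oblivious algorithms.

We have not determined the sharp value of $\Gamma$ for $p=1$ and $d<\epsilon^{-3}$. The optimal competitive ratio also remains open for $p<2$, for larger $\epsilon$, and for algorithms whose queries depend on the labels.

## Appendix A. Some Facts about Lewis Forms

*Proof of Lemma 2.1.* Let $\lambda$ be the least number with $L\preceq\lambda L'$. If $\lambda>1$, then
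$$L\preceq G+\lambda^\alpha\mathcal T_I(L')\preceq\lambda^\alpha L'.$$
This contradicts the minimality of $\lambda$, because $\lambda^\alpha<\lambda$. ∎

*Proof of Lemma 2.2.* Choose coordinates on $V$ in which $G$ is the identity, and put $M=L^{-1}$. The objective becomes
$$\operatorname{tr}M-\log\det M-\dim V+\frac2p\sum_i(a_i^\top Ma_i)^{p/2}.$$
It tends to infinity when an eigenvalue of $M$ tends to $0$ or $\infty$, so it has a minimizer. Its stationarity condition is $L=G+\mathcal T_I(L)$, and this equation has at most one solution by Lemma 2.1. At the solution,
$$\sum_i|a_i|_L^p=\operatorname{tr}(L^{-1}(L-G))=\sum_j(1-e^{-\nu_j}).$$
Substituting gives the stated minimum. ∎

## Appendix B. An Estimator for $p=2$

We show that $\beta=7/\epsilon$ suffices, by combining recursive least squares with the standard inverse-probability correction of a predicted label.

Put $\eta=\epsilon/7$ and $G_t=A^{(t)\top}A^{(t)}$, and ignore zero rows. Query row $t$ with probability $\pi_t=\min\{w_t/\eta,1\}$, and let $\chi_t$ indicate the query. Starting from $\hat x_0=0$, set
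$$\hat b_t=a_t^\top\hat x_{t-1}+\frac{\chi_t}{\pi_t}(b_t-a_t^\top\hat x_{t-1}),\qquad\hat x_t=G_t^\dagger\sum_{i\le t}a_i\hat b_i.$$
The excess loss at time $t$ is $\mathcal E_t=z_t^\top G_t^\dagger z_t$, where $z_t=\sum_{i\le t}a_i(\hat b_i-b_i)$. If $\pi_t=1$, then $z_t=z_{t-1}$ and $\mathcal E_t\le\mathcal E_{t-1}$.

Otherwise $w_t<\eta$, so $a_t$ lies in the span of the earlier rows. Let $x_{t-1}^*$ be optimal at time $t-1$, and put $r=b_t-a_t^\top x_{t-1}^*$ and $\Delta=a_t^\top(\hat x_{t-1}-x_{t-1}^*)$. By the Sherman–Morrison formula, the optimal loss increases by $(1-w_t)r^2$, and
$$\mathbb E[\mathcal E_t\mid\text{past}]=\mathcal E_{t-1}-(1-w_t)\Delta^2+\Big(\frac1{\pi_t}-1\Big)w_t(r-\Delta)^2\le\mathcal E_{t-1}+2\eta r^2.$$
Thus $\mathbb E\,\mathcal E_t$ is at most $\frac{2\eta}{1-\eta}\le\frac\epsilon3$ times the optimal loss. Markov's inequality shows that the algorithm is valid.
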